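# SHARP BOUNDS ON THE OSCILLATION OF PINCUS WEIGHTS FOR SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $C^\infty$ function with finitely many global minima on a compact set in $E^n$, each having $j$ active smooth, independent constraints. Its Gibbs distribution can pass back and forth between the minima as the inverse temperature $\lambda$ grows. We determine how decisively this can happen. For $\theta>0$, some such function gives each of two minima weight at least $1-\lambda^{-\theta}$ at arbitrarily large $\lambda$ if and only if $\theta\le (n+\min(j,n-1)-3)/4$. The same exponent holds for simulated annealing with uniform proposals and schedule $\lambda_i=\log i$.

## Keywords

Pincus Formula; Laplace Integrals; Degenerate Minima; Simulated Annealing

## Introduction

Pincus [1] showed in 1968 that a unique global minimum of $F$ is the limit, as $\lambda\to\infty$, of the mean of the density proportional to $\exp(-\lambda F)$. Twenty years later Charnes and Wolfe [2] treated finitely many minima. They obtained a convex combination of the minima, but only along a subsequence. They noted that local conditions on $F$ and on the feasible set sometimes make the subsequence unnecessary.

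Conditions of this kind have been found by Hwang [3] for nondegenerate minima, by Athreya and Hwang [4] for minima with a scaling limit, and by Bras [5] for a class of minima of finite order. For analytic $F$, resolution of singularities gives each interior well a mass asymptotic to $c\lambda^{-\gamma}(\log\lambda)^m$ [6]. Wang and Zhu [7] assume such asymptotics in determining which wells an annealed diffusion selects. These results do not cover all smooth functions. In other models the zero temperature limit is known to fail [8], [9], [10].

Here we ask what smoothness alone provides. The answer is measured by

$$(1)\qquad \Delta(n,j)=\tfrac14\max\{0,\;n+\min(j,n-1)-3\},$$

where $j$ is the number of active constraints. With negative values replaced by zero, this is $(n-3)/4$ in the interior, $(n-2)/4$ on a smooth boundary, and $(n-2)/2$ at a vertex of a box.

Theorem 1 shows that the Taylor series at an isolated minimum determines the mass of its well up to a factor $\lambda^{\Delta+o(1)}$, however degenerate the minimum is. Theorem 2 shows that $\Delta$ is best possible for every $n$ and $j$. For minima with a common $j$, it characterizes the rates at which different minima can be selected along different subsequences. For example, power rates are impossible at interior minima in three variables, but they occur at boundary minima in three variables and at interior minima in four. We then give an explicit example and an application to simulated annealing.

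The closest predecessor of Theorem 1 is Greenblatt's determination [11] of the integrability index of a smooth function in the plane. Our proof combines Karpushkin's planar stability theorem [12] with Taylor approximation on small balls, in the manner of Yomdin [15]. The construction for Theorem 2 uses widely separated scales, as in [8], [9]. It also uses the mechanism of Varchenko's instability example [16], in which an isolated zero opens into a hypersurface.

## The Mass of a Smooth Well

Let $S\subset E^n$ be compact. We say that $z\in S$ has *$j$ active constraints* if a $C^\infty$ change of coordinates near $z$ takes $z$ to $0$ and $S$ to

$$H=[0,\infty)^j\times E^{n-j}.$$

This holds when $S$ is defined near $z$ by $j$ smooth inequalities, all tight at $z$, with independent gradients. Interior points have $j=0$.

Let $z^1,\dots,z^k$ be the global minima of $F$ on $S$, and normalize the minimum value to $0$. As in [2], divide $S$ into compact sets $S_\alpha$ overlapping in null sets, where $S_\alpha$ contains a relative neighborhood of $z^\alpha$ and no other minimum. Put

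$$Z_\alpha(\lambda)=\int_{S_\alpha}e^{-\lambda F}dx,\qquad \mu(\alpha,\lambda)=Z_\alpha(\lambda)\Big/\sum_\beta Z_\beta(\lambda).$$

The Pincus mean is $\sum_\alpha\mu(\alpha,\lambda)z^\alpha+o(1)$, by [2, equation (5)]. We write $|A|$ for the volume of a set, and $C$ for positive constants that may change.

**Theorem 1:** Let

(1) $F$ be $C^\infty$ on $E^n$, with finitely many global minima on $S$ and minimum value $0$;

(2) the minimum $z^\alpha$ have $j$ active constraints, and $\Delta=\Delta(n,j)$.

Then there is a number $\gamma_\alpha\ge0$, determined by $H$ and the Taylor series of $F$ at $z^\alpha$ in the above coordinates, such that

$$(2)\qquad \lambda^{-\gamma_\alpha-o(1)}\le Z_\alpha(\lambda)\le\lambda^{-\gamma_\alpha+\Delta+o(1)}\qquad(\lambda\to\infty).$$

The proof needs three lemmas. We use these standard facts about semialgebraic sets [17]: the Tarski–Seidenberg theorem, cell decomposition, the drop in dimension on passing to the frontier, and the asymptotic form $at^e$ of a positive semialgebraic function as $t\downarrow0$.

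We also use Karpushkin's theorem [12] in the following weak form. See [13, Section 1] for its full statement, and also [14].

**(K)** *Let $g\not\equiv0$ be holomorphic on a neighborhood $\mathcal N$ of $0$ in $\mathbb C^2$ and real at real points, with $g(0)=0$ and $\nabla g(0)=0$. Suppose $c>0$ and $|g|^{-c}$ is integrable near $0$ in $E^2$. Then there are a real disc $B$ about $0$ and constants $C,\delta>0$ such that*
$$|\{u\in B:|\tilde g(u)|\le t\}|\le Ct^c\qquad(t>0)$$
*whenever $\tilde g$ is holomorphic on $\mathcal N$, real at real points, and $\sup_{\mathcal N}|\tilde g-g|<\delta$.*

The first lemma supplies a semialgebraic substitute for volume.

**Lemma 1:** To each semialgebraic $A\subset[-1,1]^d$ one can assign a number $w(A)$, semialgebraic in the parameters of any semialgebraic family, such that

$$(3)\qquad w(A)\le|A|\le C_{d,\eta}\,w(A)^{1-\eta}\qquad(0<\eta<1).$$

**Proof:** For $d=1$ take the length. It is semialgebraic in parameters by cell decomposition. For $d>1$, let $A_s$ be the section with last coordinate $s$, and put

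$$w(A)=\sup_{\ell>0}\ \ell\cdot|\{s:w(A_s)\ge\ell\}|.$$

Semialgebraicity and the left inequality follow by induction. So does the right inequality, since

$$\int w(A_s)^{1-\eta}ds\le\int_0^\infty\ell^{-\eta}\min\{2,w(A)/\ell\}\,d\ell\le Cw(A)^{1-\eta}.$$

Q.E.D.

Consequently, for a semialgebraic family $A_t\subset[-1,1]^d$ of positive volume, $\log|A_t|/\log t$ and $\log w(A_t)/\log t$ have the same finite limit as $t\downarrow0$. We call it the *exponent* of the family.

**Lemma 2:** Let $X$ be nonempty, compact and semialgebraic, and let $\varphi:X\to[0,\infty]$ be semialgebraic. Let $Y$ be the set of points at which $\varphi$ is not locally bounded on $X$. Then $Y$ is closed and semialgebraic, and for some $L>0$

$$(4)\qquad \varphi(x)\le C\operatorname{dist}(x,Y)^{-L}\qquad(x\in X\setminus Y),$$

where distance to the empty set means $1$. If $\varphi$ is finite, then $\dim Y<\dim X$.

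**Proof:** The first assertion follows from the definition. The supremum of $\varphi$ over $\{\operatorname{dist}(x,Y)\ge\delta\}$ is finite by compactness and is semialgebraic in $\delta$. This gives (4). If $\varphi$ is finite, partition $X$ into cells on which it is continuous. Each point of $Y$ then lies in the frontier of some cell. Q.E.D.

Fix $d\ge1$, an even $D\ge4$ and a bound $M$. Let $\mathcal P$ be the set of polynomials on $E^d$ of degree at most $D$, with coefficients in $[-M,M]$, such that $P(u)\ge|u|^D$ for $|u|\le1$. It is a compact semialgebraic subset of coefficient space. Put

$$A(P,t)=\{u:|u|\le1,\ P(u)\le t\}\subset\{|u|\le t^{1/D}\}.$$

When $P(0)=0$, let $e(P)$ be the exponent of this family. The next lemma is the source of the constant in (1).

**Lemma 3:** Let $P_0\in\mathcal P$, $P_0(0)=0$, and $0<c<e(P_0)-\max(0,d-2)/4$. Then $|A(P,t)|\le Ct^c$ uniformly for $0<t\le1$ and $P\in\mathcal P$ near $P_0$.

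**Proof:** Only small $t$ matters, so we may work in any fixed neighborhood of $u=0$.

If $d=1$ and $P_0$ vanishes to order $\nu$, then $e(P_0)=1/\nu$. The $\nu$th derivative of $P$ stays away from zero, and van der Corput's sublevel estimate gives $|A(P,t)|\le Ct^{1/\nu}$.

Let $d\ge2$. Let $r$ be the smaller of $d-2$ and the rank of the Hessian of $P_0$ at $0$. Diagonalize that Hessian and write $u=(v,\xi)\in E^r\times E^m$, with $m=d-r\ge2$ and the $v$ block positive definite. By the implicit function theorem, the local minimizer $v^*(\xi,P)$ in $v$ and the value $g_P(\xi)=P(v^*,\xi)\ge0$ are analytic in $(\xi,P)$. Moreover $P-g_P$ is uniformly comparable to $|v-v^*|^2$. Write $g_0=g_{P_0}$. For $\xi$ in a small ball $B$ and small $t$,

$$(5)\qquad |A(P,t)|\le Ct^{r/2}|\{g_P\le t\}|,\qquad t^{r/2}|\{g_0\le t\}|\le C|A(P_0,2t)|.$$

Put $c_1=c-r/2$. If $c_1\le0$, the first inequality finishes the proof, so assume $c_1>0$. By the second, $g_0^{-\sigma}$ is integrable on $B$ for $0<\sigma<e(P_0)-r/2$.

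If $m>2$, the nonnegative function $P_0(0,\xi)$ has zero Hessian at $0$. Its cubic terms therefore vanish too, and $g_0(\xi)\le P_0(0,\xi)\le C|\xi|^4$. Hence

$$(5.1)\qquad \int_B g_0^{-c_1}|\xi|^{2-m}d\xi\le C\int_B g_0^{-c_1-(m-2)/4}d\xi<\infty.$$

This also holds when $m=2$. In polar coordinates, the left side is a constant multiple of the average of $\int_{\Pi\cap B}g_0^{-c_1}$ over two-dimensional subspaces $\Pi$. Choose $\Pi$ for which that integral is finite.

By joint analyticity, (K) applies uniformly to the restrictions of $g_P$ to nearby planes parallel to $\Pi$. Integration over these planes gives $|\{g_P\le t\}|\le Ct^{c_1}$ near $0$. Now use (5). Q.E.D.

**Proof of Theorem 1:** We straighten $S$ at $z^\alpha$ and dilate, so that $F$ is smooth near $[-4,4]^n$ and has $0$ as its only zero in $H\cap[-4,4]^n$. Put

$$U=H\cap[-1,1]^n,\qquad V(t)=|\{x\in U:F(x)\le t\}|.$$

For large $\lambda$ we have

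$$C^{-1}V(1/\lambda)\le Z_\alpha(\lambda)\le C\int_0^\infty\lambda e^{-\lambda t}V(t)\,dt+Ce^{-\lambda/C}.$$

It therefore suffices to find $\gamma$ with $V(t)\ge t^{\gamma+o(1)}$ and, when $\gamma>\Delta$, with $V(t)\le t^{\gamma-\Delta-o(1)}$. When $\gamma\le\Delta$, the upper bound in (2) is trivial.

*Step 1: the number $\gamma$.* For even $N\ge2$, let

$$V_N(t)=|\{x\in U:F(x)+|x|^N\le t\}|.$$

Let $T_N$ be the Taylor polynomial of $F$ of degree $N$. Near $0$ we have $|F-T_N|\le|x|^N/2$, so $F+|x|^N$ and $T_N+|x|^N$ are comparable there on $H$. By Lemma 1, $V_N(t)=t^{\gamma_N+o(1)}$, where $\gamma_N$ depends only on $T_N$ and $H$. Define $\gamma=\inf_N\gamma_N$. Since $V\ge V_N$, the lower bound follows.

If $n=1$, either $F$ is flat and $\gamma=0$, or $F$ has finite order $\nu$, $\gamma=1/\nu$, and $V(t)\le Ct^{1/\nu}$. We may thus assume $n\ge2$ and $\gamma>\Delta$. Fix rationals $c,c'$ with

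$$(6)\qquad c>0,\qquad c+\Delta<c'<\gamma.$$

*Step 2: removing the constraints.* Cover $U$ by finitely many sectors, in each of which a specified coordinate has the largest absolute value and a specified sign. Fix one sector, and call that absolute value $y$.

Of the other $n-1$ coordinates, some number $j'\le\min(j,n-1)$ are constrained. Replace each of these by the sum of the squares of two new variables. Together with the unconstrained coordinates, the new variables form a vector $u\in E^d$, where

$$d=n-1+j',\qquad \max(0,d-2)/4\le\Delta.$$

Taking preimages multiplies volumes by $\pi^{j'}$. The function $F$ becomes a smooth function $f(u,y)$, nonnegative for $|u|\le2$ and $0\le y\le1$. On the sector, $|u|^2\le ny$. Its part near the origin, apart from the origin itself, therefore lifts into

$$\Omega=\{(p,y):0<y\le1,\ |p|^3\le y\}.$$

Fix an even $D\ge4$. For $a=(p,y)$, let $P_a(u)$ be $M_0|u|^D$ plus the Taylor polynomial of degree $D-1$ of $u\mapsto f(p+u,y)$. For large $M_0$,

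$$(7)\qquad f(p+u,y)+|u|^D\le P_a(u)\le f(p+u,y)+2M_0|u|^D\qquad(a\in\Omega,\ |u|\le1).$$

Thus $P_a\in\mathcal P$ for a suitable $M$. The map $a\mapsto P_a$ is smooth near $0$.

*Step 3: the exceptional polynomials.* Let $\Sigma_0\subset\mathcal P$ be the set where

$$h(P)=\sup_{0<t\le1}t^{-c}\,w(A(P,t))$$

is not locally bounded. If $P(0)>0$, then $P$ is positive on the closed unit ball, so $P\notin\Sigma_0$. By Lemma 3, every $P\in\Sigma_0$ therefore has $e(P)\le c+\Delta<c'$. Hence

$$\tau(P)=\sup\{s\in(0,1]:w(A(P,t))\ge t^{c'}\text{ for all }0<t<s\}$$

is positive and semialgebraic on $\Sigma_0$.

Let $\Sigma_{i+1}$ be the set where the restriction of $1/\tau$ to $\Sigma_i$ is not locally bounded. By Lemma 2 these sets are compact and semialgebraic, they are eventually empty, and

$$(8)\qquad \tau(P)\ge C^{-1}\operatorname{dist}(P,\Sigma_{i+1})^L\qquad(P\in\Sigma_i).$$

Call $\Sigma_i$ *avoided* if, for some $K$, we have $\operatorname{dist}(P_a,\Sigma_i)\ge y^K$ for all $a\in\Omega$ with $y$ small enough. The empty set is avoided.

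*Step 4: $\Sigma_0$ is avoided.* Suppose not. Choose $i$ such that $\Sigma_i$ is not avoided and $\Sigma_{i+1}$ is avoided, with exponent $K_0$. Take any integer $K>\max(D,K_0,K_0L)$.

Let $\tilde P_a$ be the Taylor polynomial of degree $3K$ at $0$ of the map $a\mapsto P_a$. On $\Omega$ we have $|a|\le2y^{1/3}$, so $|P_a-\tilde P_a|\le y^K$ for small $y$. The set

$$\{a\in\Omega:\operatorname{dist}(\tilde P_a,\Sigma_i)\le2y^K\}$$

is semialgebraic and contains points with arbitrarily small $y$. Its projection on the $y$ axis must therefore contain an interval $(0,y_0)$. So for *every* small $y$ there are $a=(p_y,y)\in\Omega$ and $R_y\in\Sigma_i$ with

$$(9)\qquad |P_a-R_y|\le3y^K.$$

For small $y$ this gives $\operatorname{dist}(R_y,\Sigma_{i+1})\ge y^{K_0}/2$. By (8), $\tau(R_y)>(2y)^K$.

Now let $t$ be small and $t^{1/K}/2\le y\le t^{1/K}$. Then $t<\tau(R_y)$, so $|A(R_y,t)|\ge t^{c'}$. For $u\in A(R_y,t)$, relations (7) and (9) and the bound $|u|\le t^{1/D}$ give

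$$f(p_y+u,y)\le Ct,\qquad |(p_y+u,y)|\le3t^{1/(3K)}.$$

The corresponding point $x\in U$ satisfies $F(x)+|x|^{6K}\le Ct$. Integrating in $y$, we obtain

$$V_{6K}(Ct)\ge C^{-1}t^{c'+1/K}.$$

Thus $\gamma\le c'+1/K$. Since $K$ can be arbitrarily large, this contradicts (6).

*Step 5: the upper bound.* Step 4 and Lemma 2 give $h(P_a)\le Cy^{-K_1}$ for some $K_1>0$ and all $a\in\Omega$ with small $y$.

For each such $y$, cover the section of $\Omega$ by $O(t^{-d/D})$ balls of radius $t^{1/D}$ with centers $p$ in the section. By (7), the part of such a ball where $f\le t$ lies in $p+A(P_a,Ct)$. By (3), the part of the section where $f\le t$ has volume at most

$$Ct^{-d/D}\,y^{-K_1}\,t^{c(1-\eta)}.$$

For small $t$, the set $\{x\in U:F\le t\}$ involves only small $y$. Use the last bound where $y\ge t^{1/N}$. The remaining part has volume at most $V_N(Ct)$. Summing over sectors, and using $d\le2n$, we find

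$$(10)\qquad V(t)\le V_N(Ct)+Ct^{\,c(1-\eta)-2n/D-K_1/N}.$$

Here $K_1$ does not depend on $N$ or $\eta$, and $\gamma_N\ge\gamma>c$. Letting $N\to\infty$ and $\eta\to0$ gives

$$\liminf_{t\downarrow0}\frac{\log V(t)}{\log t}\ge c-\frac{2n}{D}.$$

Finally let $D\to\infty$ and $c\uparrow\gamma-\Delta$. Q.E.D.

Theorem 1 gives a condition for removing the subsequence in [2] that permits arbitrary degeneracy.

**Corollary:** Let $F$ be as in Theorem 1, let every minimum have at most $j$ active constraints, and put $\Delta=\Delta(n,j)$. If $1-\mu(\alpha,\lambda_r)=O(\lambda_r^{-\theta})$ along one sequence $\lambda_r\to\infty$, with $\theta>2\Delta$, then the Pincus mean tends to $z^\alpha$ as $\lambda\to\infty$.

**Proof:** The bounds (2) hold with this $\Delta$ at every minimum. For $\beta\ne\alpha$ they give

$$(11)\qquad \lambda^{\gamma_\alpha-\gamma_\beta-\Delta-o(1)}\le Z_\beta/Z_\alpha\le\lambda^{\gamma_\alpha-\gamma_\beta+\Delta+o(1)}.$$

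Along $\lambda_r$, the left inequality yields $\theta\le\gamma_\beta-\gamma_\alpha+\Delta$. The right inequality then gives $Z_\beta/Z_\alpha\le\lambda^{2\Delta-\theta+o(1)}\to0$. Q.E.D.

We do not know whether $2\Delta$ is optimal in the corollary when $\Delta>0$. The constant in Theorem 1 is optimal, as we show next.

## Attainable Rates of Oscillation

Let $\Lambda\subset(1,\infty)$ be unbounded, for instance the set of values of a cooling schedule, and let $\rho:\Lambda\to(0,1/2]$. We say that $z^\alpha$ is *selected at rate $\rho$* if $1-\mu(\alpha,\lambda)\le\rho(\lambda)$ for arbitrarily large $\lambda\in\Lambda$.

**Theorem 2:** Let

(1) $z^1,\dots,z^k$, $k\ge2$, be distinct points of $S$, with sets $S_\alpha$ as above;

(2) each have $j$ active constraints, and $\Delta=\Delta(n,j)$.

Then, for $C^\infty$ functions whose global minima on $S$ are exactly these points, the following are equivalent:

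(a) for some function, at least two minima are selected at rate $\rho$;

(b) for some function, all $k$ minima are selected at rate $\rho$;

(c) $\displaystyle\liminf_{\lambda\in\Lambda,\ \lambda\to\infty}\frac{\log(1/\rho(\lambda))}{\log\lambda}\le\Delta$.

When these hold, the function in (b) can be chosen so that every $-\log Z_\alpha(\lambda)/\log\lambda$ has upper limit $\gamma_\alpha$ and lower limit $\gamma_\alpha-\Delta$.

**Proof:** Clearly (b) implies (a). Suppose (a) holds for $\alpha\neq\beta$ and (c) fails. Then $\rho(\lambda)\le\lambda^{-\theta}$ eventually, for some $\theta>\Delta$. Applying (11) along the two selecting sequences gives

$$\theta\le\gamma_\beta-\gamma_\alpha+\Delta,\qquad \theta\le\gamma_\alpha-\gamma_\beta+\Delta.$$

Their sum contradicts $\theta>\Delta$.

Now assume (c). Put $j'=\min(j,n-1)$, write $x=(x',y)$ with $y=x_n$, and set

$$q(x')=\sum_{i\le j'}x_i+\sum_{j'<i<n}x_i^2,\qquad \kappa=\frac{n-1+j'}2.$$

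Then $\Delta=\max(0,\kappa-1)/2$. By scaling, the feasible $x'$ with $q\le s$ have volume $Cs^\kappa$. For $n=1$, read $q=0$ and volume $1$.

We shall choose $\lambda_r\in\Lambda$ recursively, with

$$(12)\qquad y_1=1/8,\qquad \lambda_r\ge e^{1/y_r},\qquad y_{r+1}=\lambda_r^{-n}.$$

We first describe the function associated with any such sequence.

Fix a smooth $\chi:E^1\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. The $C^r$ norm of $y^{2r}\chi(y/\epsilon)$ on $[-1,1]$ is bounded independently of $\epsilon\in(0,1]$. Fix $a_r>0$, in advance, whose product with this bound is at most $2^{-r}$. Then

$$b(y)=\sum_{r\ge1}a_r\,y^{2r}\chi(y/y_{r+1})$$

is smooth, flat at $0$ and positive elsewhere. It satisfies

$$(12.1)\qquad b(y)\ge a_ry^{2r}\qquad(y_{r+1}\le|y|\le1).$$

Fix a smooth $\psi:E^1\to[0,1]$, supported in $(1,2)$ and equal to $1$ on $[4/3,5/3]$. The functions $\psi_r(y)=\psi(y/y_r)$ have disjoint supports. Put $\sigma_r=e^{-1/y_r}$ if $\kappa>1$, and $\sigma_r=0$ otherwise. With congruences taken modulo $k$, define

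$$(13)\qquad F_\alpha(x)=\Big(q(x')-\sum_{r\equiv\alpha}\sigma_r\psi_r(y)\Big)^2+b(y)\Big(1-\sum_{r\equiv\alpha}\psi_r(y)\Big)+\sum_{r\equiv\alpha}\frac{\psi_r(y)}{\lambda_r}.$$

Each fixed derivative of $\psi_r$ is bounded by a power of $1/y_r$. Since $b$ is flat and $\sigma_r,\lambda_r^{-1}\le e^{-1/y_r}$, the function $F_\alpha$ is smooth. On $U=H\cap[-1,1]^n$ it is nonnegative and vanishes only at $0$.

Take disjoint charts $[-1,1]^n$ at the $z^\alpha$, meeting $S$ only within the respective $S_\alpha$. Take smooth cutoffs $0\le\zeta_\alpha\le1$, supported inside these charts and equal to $1$ on $[-1/2,1/2]^n$. Then

$$F=\sum_\alpha\zeta_\alpha F_\alpha+1-\sum_\alpha\zeta_\alpha$$

is smooth and has exactly the prescribed minima on $S$.

We claim that, when $r\equiv\alpha$,

$$(14)\qquad Z_\alpha(\lambda_r)\ge C_r^{-1}\lambda_r^{-\kappa/2+\Delta},\qquad \sum_{\beta\ne\alpha}Z_\beta(\lambda_r)\le C_r\lambda_r^{-\kappa/2-1/(2r)},$$

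where $C_r\ge1$ does not depend on $\lambda_r$ or on later choices.

For the first bound, consider the set where $\psi_r=1$ and $\sigma_r\le q\le\sigma_r+\lambda_r^{-1/2}$. There $F\le2/\lambda_r$. The volume of this set is at least $C^{-1}y_r\sigma_r^{\kappa-1}\lambda_r^{-1/2}$ if $\kappa>1$, and at least $C^{-1}y_r\lambda_r^{-\kappa/2}$ otherwise.

For the second bound, $F\ge\min(F_\beta,1)$ in the chart at $z^\beta$, and $F=1$ outside the charts. Up to an error $O(e^{-\lambda_r})$, it suffices to estimate $\int_Ue^{-\lambda_rF_\beta}$. Split $U$ into three parts.

- The part with $|y|<2y_{r+1}$ has volume $O(\lambda_r^{-n})$, and $n\ge\kappa/2+1/(2r)$.
- On the supports of $\psi_1,\dots,\psi_{r-1}$, we have $F_\beta\ge\min(a_ry_r^{2r},1/\lambda_{r-1})$. This positive number is already fixed, so the contribution is exponentially small in $\lambda_r$.
- On the rest, (12.1) and $r\not\equiv\beta$ give $F_\beta\ge q^2+a_ry^{2r}$. The contribution is at most $C_r\lambda_r^{-\kappa/2-1/(2r)}$.

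This proves (14).

By (c), we can choose $\lambda_r\in\Lambda$ satisfying (12) together with

$$\lambda_r^{1/(8r)}\ge C_r,\qquad \rho(\lambda_r)\ge\lambda_r^{-\Delta-1/(4r)}.$$

Then (14) gives $1-\mu(\alpha,\lambda_r)\le\rho(\lambda_r)$ whenever $r\equiv\alpha$, which proves (b).

Also by (14), $-\log Z_\alpha/\log\lambda$ has upper limit at least $\kappa/2$ and lower limit at most $\kappa/2-\Delta$. Theorem 1 forces equality in both, with $\gamma_\alpha=\kappa/2$. Q.E.D.

Rates such as $\rho=\frac12\exp(-\sqrt{\log\lambda})$ satisfy (c) even when $\Delta=0$. Smoothness alone therefore removes the subsequence in no dimension, although it limits the rate in every dimension.

## An Explicit Example

The reversals just constructed are very far apart. The same mechanism also produces regular oscillation.

Let $S$ consist of two disjoint translates of the prism

$$x_1,x_2\ge0,\qquad x_1+x_2\le1,\qquad 0\le y\le1/20.$$

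On the two copies use

$$F_\pm=(x_1+x_2-s_\pm(y))^2+e^{-1/y},\qquad s_\pm(y)=y^{-2}e^{-1/(2y)}\big(2\pm\cos(1/y)\big),$$

extended by continuity to $y=0$. Each function is smooth and vanishes only at the origin of its prism.

For $s\ge0$,

$$0\le\int_0^\infty q\,e^{-\lambda(q-s)^2}dq-s\sqrt{\pi/\lambda}\le\frac1{2\lambda}.$$

Since $s_\pm<1/2$, restricting to $q\le1$ causes an exponentially small error. Multiply by $\exp(-\lambda e^{-1/y})$, integrate in $y$, and substitute $\omega=\lambda e^{-1/y}$. Dominated convergence gives

$$Z_\pm(\lambda)=\frac{\sqrt\pi}{\lambda}\left[\int_0^\infty\omega^{-1/2}e^{-\omega}\big(2\pm\cos\log(\lambda/\omega)\big)\,d\omega+o(1)\right].$$

Thus

$$(15)\qquad \mu(\pm,\lambda)=\frac12\pm\frac{\operatorname{Re}\big[\lambda^{i}\,\Gamma(\frac12-i)\big]}{4\sqrt\pi}+o(1).$$

The Pincus mean approaches a sinusoid in $\log\lambda$. Its amplitude is $1/(4\sqrt{\cosh\pi})\approx0.073$ times the distance between the minima.

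## From Pincus Weights to Simulated Annealing

The oscillation also appears in an annealing chain. We take the continuum version of the uniform proposal matrix used in [2]. At step $i$, propose a uniformly distributed $Y\in S$ and accept it with probability

$$\min\{1,\exp[-\lambda_i(F(Y)-F(X_{i-1}))]\},\qquad \lambda_i=\log i.$$

**Theorem 3:** Let $S$, the points $z^\alpha$ and $\Delta$ be as in Theorem 2. Let $\theta>0$, and let the chain have any initial distribution on $S$. Then there is a $C^\infty$ function with exactly these global minima such that, for every $\alpha$,

$$\Pr(X_i\in S_\alpha)\ge1-(\log i)^{-\theta}\quad\text{for infinitely many }i,$$

if and only if $\theta\le\Delta$.

**Proof:** Normalize $\min_SF=0$. Let $\pi_\lambda$ be the Gibbs distribution, and let $\epsilon_i$ be the total variation distance between $\pi_{\lambda_i}$ and the law of $X_i$.

The transition kernel at step $i$ preserves $\pi_{\lambda_i}$. From every state it dominates the measure $|S|^{-1}e^{-\lambda_iF(x)}dx$. This measure has mass $\delta_i\ge C^{-1}(\log i)^{-n}$ for large $i$, because $F$ is Lipschitz near a minimum. Differentiation in $\lambda$ shows that $\pi_{\lambda_i}$ and $\pi_{\lambda_{i-1}}$ are at distance $O(1/i)$. Doeblin's contraction therefore gives

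$$\epsilon_i\le(1-\delta_i)(\epsilon_{i-1}+C/i).$$

Iterating from $\lfloor i/2\rfloor$ to $i$ yields

$$(16)\qquad \Pr(X_i\in S_\alpha)=\mu(\alpha,\log i)+O\big((\log i)^n/i\big).$$

Apply Theorem 2 with $\Lambda=\{\log i:i\ge3\}$. Take $\rho=\lambda^{-\theta}/2$ for existence, and $\rho=\min(1/2,2\lambda^{-\theta})$ for necessity. Q.E.D.

By (16), this chain stays close to equilibrium at all large times, and its distance from the set of global minima tends to zero in probability. For the functions constructed here, it is the equilibrium itself that keeps changing its preferred minimum.
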